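# NON-PARAMETRIC REGRESSION ON LATENT FACTORS WITH DEPENDENT MEASUREMENT ERRORS: SHARP RATES UNDER SUB-GEOMETRIC MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a structural regression function $H$ can be recovered, uniformly on a ball, when its $k$ latent arguments are measured by $d$ indicators of a linear factor model. We assume that $H$ is Hölder of order $\beta\ge1$, that the factor density is bounded and locally bounded away from zero, that the loadings are bounded and evenly spread, and that certain moments up to order four are bounded. If the errors are independent of the factors and the response, the factor density is Lipschitz, and the dependence among errors is restricted only by a bounded covariance matrix, the best order is $d^{-\min(\beta,2)/2}$. Regression on Bartlett scores attains it.

Our main result concerns errors that, given the factors, are centered, independent of the response, of bounded covariance, and absolutely regular along a known ordering at rate $e^{-A(s)}$. Here $A(s)$ eventually exceeds a large multiple of $\log s$, and $A(s)/s^\kappa$ is non-increasing for some $\kappa<1$. Then $H$ is identified to the exact order $\{dA(d)\}^{-\beta/2}$. We also find the minimax rate jointly in $d$ and the sample size $n$, with unknown loadings and error distribution. Under geometric mixing, our bounds agree when $\log n\le d/\log d$, and otherwise differ by a factor of order at most $(\log d)^{\beta/2}$.

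## 1. Introduction

In a structural equation model, the influence of a latent vector $\xi\in\mathbb R^k$ on a latent variable $\eta$ is summarized by $H(u)=\mathbb E[\eta\mid\xi=u]$. We observe $x\in\mathbb R^d$ and $Y\in\mathbb R$, where
$$x=\mu+\Lambda\xi+\varepsilon,\qquad \mathbb E[Y\mid\xi]=H(\xi).\tag{1}$$
One may think of $Y$ as the indicator that sets the scale of $\eta$, or as the population Bartlett score of $\eta$. A vector $\eta$ is treated one coordinate at a time.

Grønneberg and Irmer (2024), hereafter GI, study the regression $H_d$ of $Y$ on the Bartlett score of $\xi$. Their central result, Proposition 4 of that paper, states that $H_d\to H$ uniformly on suitable sets as $d\to\infty$. Its attraction is that the coordinates of $\varepsilon$ may be dependent. It gives no rate, it takes the measurement parameters as known, and it requires $\varepsilon$ to be independent of the factors. GI leave open whether $H_d$ can be improved upon, and what happens when $n$ and $d$ grow together.

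A simple case shows the limits of $H_d$. Let $k=1$ and $H(u)=u$, let all loadings be one, and let $\xi$ and the errors be independent standard normal variables. Then $H_d(u)=ud/(d+1)$. Neither smoothness nor independence therefore brings the error of $H_d$ below order $1/d$.

We show that the attainable accuracy is governed by the dependence between distant errors. If only their covariance matrix is restricted, no method has a better worst-case order than $H_d$. If they mix at rate $\exp(-s^\kappa)$ with $0<\kappa<1$, the optimal order for a $\beta$-smooth $H$ is $d^{-\beta(1+\kappa)/2}$. Both statements are under the regularity conditions of Section 2. The second allows the error distribution to vary with $\xi$, and needs no smoothness of the density of $\xi$.

### 1.1. Regression on Noisy Measurements, Earlier Work and the Present Contribution

Fan and Truong (1993) give optimal rates when the error distribution is known. Delaigle, Hall, and Meister (2008) and Kelava, Kohler, Krzyżak, and Schaffland (2017) treat unknown distributions with a fixed number of measurements, and rely on independent errors.

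A second literature expands in the standard deviation of the error (Chesher, 1991; Carroll & Hall, 2004), which for a factor score has order $d^{-1/2}$. On this scale, the correction of Evdokimov and Zeleneev (2024) has bias $d^{-3/2}$, or $d^{-2}$ without skewness. Okui and Yanagi (2020) give corrections of fixed order for kernel estimates from serially dependent panels. Fan and Gu (2024) allow weakly correlated errors in a factor model, but study prediction, and their bound on the squared error contains a term $1/d$. The exponent obtained here grows without bound in $\beta$.

The closest sharp results concern binomial mixtures, where the measurements are conditionally independent and identically distributed. Vinayak, Kong, Valiant, and Kakade (2019) found the resolutions $1/d$ and $(d\log n)^{-1/2}$ for the mixing distribution. Lee and Kennedy (2026) describe three regimes for a smooth mixing density. Our rate also has three regimes. What is new, to our knowledge, is the exact barrier created by dependence, together with an estimator that reaches it without knowing the joint law of the errors or the loadings.

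Several tools are borrowed. Local polynomials with corrected kernels are due to Delaigle, Fan, and Carroll (2009). Taylor expansions estimated by products of independent averages are used by Koltchinskii and Li (2023). Our pilot score adapts the interval combination of Devroye, Lerasle, Lugosi, and Oliveira (2016), and the loadings are estimated by instrumental variables (Madansky, 1964). The Cantor-like arrangement of indicators comes from the work of Merlevède, Peligrad, and Rio (2011) on Bernstein inequalities. We use it to control the bias of an oscillating product.

### 1.2. Plan of the Paper

Section 2 treats identification, first under covariance restrictions and then under mixing. Section 3 states the main result, Proposition 3, and constructs the estimator. Section 4 discusses limitations. Proofs are collected in Appendix A.

## 2. Identification of $H$ from a Growing Number of Indicators

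Fix $k\ge1$, $\beta\ge1$ and an integer $M$. For the lower bounds, $M$ must exceed a constant depending on $k$ and $\beta$, and we assume this throughout. Let $\mathcal B_t$ be the closed centered ball of radius $t$, and put $\|H\|=\sup_{\mathcal B_1}|H|$. The rows of $\Lambda$ are $\lambda_j'$, and $e_1,e_2,\dots$ are the standard unit vectors. Constants $c,C>0$ do not depend on $n$, $d$ or the particular model in the class considered.

**Assumption 1.** Suppose

1. $\xi$ has a density $f$ with $f\ge1/M$ on $\mathcal B_2$, and $\mathbb E|\xi|^4\le M$.
2. $\mathbb EY^2\le M$, and $f(u)(1+\mathbb E[Y^2\mid\xi=u])\le M$ for all $u$.
3. on $\mathcal B_2$, the partial derivatives of $H$ of orders below $\beta$ are bounded by $M$, and those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $M$.

Part (2) implies $f\le M$ and $|H|f\le M$. It permits normal factors with a polynomial $H$.

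**Assumption 2.** Suppose eq. (1) holds, and

1. $\lambda_j=e_j$ and $\mu_j=0$ for $j\le k$, and $|\lambda_j|,|\mu_j|\le M$ for all $j$.
2. $\sum_j\lambda_j\lambda_j'\ge I/M$ whenever the sum runs over $M$ consecutive indices.
3. $\mathbb E[\varepsilon\mid\xi]=0$, $\operatorname{Cov}(\varepsilon\mid\xi)\le MI$, and $\max_j\mathbb E\varepsilon_j^4\le M$.
4. $\varepsilon$ and $Y$ are conditionally independent given $\xi$.

Part (1) sets the units of measurement. Part (2) says that every factor is measured throughout the list of indicators, and it allows cross-loadings. Part (3) allows heteroskedastic errors, and also discrete indicators whose conditional means are linear.

For a class $\mathcal C$ of models, the *identification radius* $\mathcal R(\mathcal C)$ is the supremum of $\|H-\tilde H\|$ over pairs of models in $\mathcal C$ with the same distribution of $(x,Y)$. No amount of data can guarantee an error below half this radius.

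### 2.1. The Identification Radius, Part 1: Covariance Restrictions

Let $\mathcal Q_d$ contain the models that satisfy Assumptions 1 and 2 and in which $\varepsilon$ is independent of $(\xi,Y)$, $\Psi=\operatorname{Cov}\varepsilon$ is positive definite, and $f$ is $M$-Lipschitz on $\mathcal B_2$. This is a quantitative version of the setting of GI. The Bartlett score is $\xi+r$, where $r=(\Lambda'\Psi^{-1}\Lambda)^{-1}\Lambda'\Psi^{-1}\varepsilon$, and
$$H_d(u)=\frac{\mathbb E[H(u-r)f(u-r)]}{\mathbb Ef(u-r)}.\tag{2}$$

Errors that are very close to independent normal variables can hide an oscillating trend completely.

**Lemma 1.** *There is a constant $T_0$ such that for all $T\ge T_0$ and $d\ge M$, the class $\mathcal Q_d$ contains two models with the same distribution of $(x,Y)$ and $\|H-\tilde H\|\ge c(T\sqrt d)^{-\beta}$. They share $\mu$, $\Lambda$, $f$ and the law of $\varepsilon$. This law has covariance $I$ and is within total variation distance $Ce^{-cT^2}$ of $N(0,I)$.*

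*Proof.* See Section A.1. □

**Proposition 1.** *For all large $d$,*
$$\sup_{\mathcal Q_d}\|H_d-H\|\le Cd^{-\min(\beta,2)/2}\qquad\text{and}\qquad\mathcal R(\mathcal Q_d)\ge cd^{-\min(\beta,2)/2}.$$
*The lower bound holds already for pairs with common $\mu$ and $\Lambda$ and with $\Psi=I$.*

*Proof.* See Section A.2. □

Thus $H_d$ has the optimal order among all population methods that know $\mu$, $\Lambda$ and $\Psi$. In particular, approximating $r$ by a normal vector cannot improve the worst-case order over $\mathcal Q_d$.

*Remark* 1. The proof in Section E.4.7 of GI's supplement replaces $\mathbb E[H(u-r)f(u-r)]/f(u)$ by $\mathbb EH(u-r)$, which omits the weight $f(u-r)/f(u)$. We therefore argue directly from eq. (2), and use Assumption 1 (2) to control the weighted term.

### 2.2. The Identification Radius, Part 2: Mixing Errors

Let $A:[1,\infty)\to(0,\infty)$ be a fixed non-decreasing function.

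**Assumption 3.** Suppose that for all $1\le j<j+s\le d$, almost surely, the conditional law given $\xi$ of the pair $\big((\varepsilon_i)_{i\le j},(\varepsilon_i)_{i\ge j+s}\big)$ is within total variation distance $Me^{-A(s)}$ of the product of its two marginals.

This is absolute regularity. It does not require stationarity, and no two errors need be independent. Let $\mathcal P_d(A)$ be the class defined by Assumptions 1, 2 and 3. Put
$$R=\lceil\beta\rceil+k+2,\qquad c_0=1400k,\qquad c_1=2c_0+3R+1.$$

**Assumption 4.** Suppose that for some $0<\kappa<1$,

1. $A(s)/s^\kappa$ is non-increasing.
2. $A(s)\ge a_0\log s$ for all large $s$, where $a_0=16c_1/(1-\kappa)$.

**Proposition 2.** *Under Assumption 4, for all large $d$,*
$$c\,\{dA(d)\}^{-\beta/2}\le\mathcal R(\mathcal P_d(A))\le C\,\{dA(d)\}^{-\beta/2}.$$

*Proof.* See Section A.3. □

Only the mixing bound at the longest lag enters. For $A(s)=as^\kappa$ with any $a>0$, the radius has order $d^{-\beta(1+\kappa)/2}$. Polynomial mixing corresponds to $A(s)=a(2+\log s)$ and $\kappa=1/2$. For $a\ge a_0$ it gives $(d\log d)^{-\beta/2}$. In each case $H$ is resolved on a finer scale than the standard error $d^{-1/2}$ of a factor score.

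*Remark* 2. The value of $a_0$ is generous, but some such condition is necessary. Section A.2 shows that mixing at rate $s^{-a}$, with $a\ge1$, leaves a radius of at least $d^{-a}$. The order $(d\log d)^{-\beta/2}$ therefore fails when $1\le a\le\beta/2$.

## 3. Estimation with Unknown Measurement Parameters

We now observe $n$ independent copies of $(x,Y)$. Define
$$\mathcal L=\log\Big(e+\frac{n}{d^{\beta+k/2}\log n}\Big),\qquad
\rho=\max\Big\{\Big(\frac{\log n}{n}\Big)^{\frac1{2\beta+k}},\ \frac1{\sqrt{d\mathcal L}},\ \frac1{\sqrt{dA(d)}}\Big\}.\tag{3}$$
All limits below are taken as $\min(n,d)\to\infty$, with no relation imposed between $n$ and $d$.

**Proposition 3 (main result).** *Suppose Assumption 4 holds.*

1. *There is an estimator $\hat H$, depending only on the data and on $k,\beta,M,A,\kappa$, such that*
$$\sup_{\mathcal P_d(A)}\mathbb P\big(\|\hat H-H\|>C\rho^\beta\big)\to0.$$
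2. *For all large $n$ and $d$, every estimator $\tilde H$ satisfies*
$$\sup_{\mathcal P_d(A)}\mathbb P\big(\|\tilde H-H\|\ge c\rho^\beta\big)\ge1/2.$$
*This remains true if $\varepsilon$ is independent of $(\xi,Y)$, $\Psi=I$, and $\mu$, $\Lambda$, $f$ and the law of $\varepsilon$ are known.*

*Proof.* See Sections A.4 and A.5. □

The first term in eq. (3) gives the rate for observed $\xi$ (Stone, 1982). The first two together give the rate for independent standard normal errors with known parameters. The third is the cost of dependence. The rate for observed $\xi$ is attainable exactly when $d$ is at least of order $(n/\log n)^{2/(2\beta+k)}$. A method with bias $1/d$ needs order $(n/\log n)^{\beta/(2\beta+k)}$, which is larger when $\beta>2$.

Geometric mixing lies on the boundary of Assumption 4.

**Proposition 4.** *Let $A(s)=as$ with $a>0$. The lower bounds of Propositions 2 and 3 hold as stated. The upper bounds hold with $A(d)$ replaced by $d/\log d$ in the rates.*

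*Proof.* See Section A.6. □

We now construct $\hat H$. Let $C_0=2048kM^3$, let $C_1$ be a sufficiently large constant, and set
$$h=C_1\rho,\qquad \ell=\log(1/h),\qquad L=1/(dh^2).$$
Let $K=2^m$, where $m\ge0$ is the least integer with $2^m\ge C_0L/\ell$. Put
$$N=\lceil(10^4k+c_1)\ell\rceil,\quad b=\Big\lfloor\frac d{16KN}\Big\rfloor,\quad\sigma^2=\frac{C_0K}{4d},\quad\omega=\frac2{Kh},\quad B=h^{-c_0-R}.$$
Then $v:=\omega^2\sigma^2=C_0L/K\le\ell$. A superscript $+$ denotes the Moore–Penrose inverse.

*Step 1: Parcels and segments.* A parcel is a run of $b$ consecutive indicators. A segment consists of $2N$ parcels, each followed by $b$ unused indicators. Starting at the first indicator, lay out $K$ segments as the leaves of a binary tree. At each node with $2^l$ leaves, $1\le l\le m$, separate its two halves by
$$s_l=\lceil c_\kappa d\,(2^l/K)^{1/\kappa}\rceil,\qquad c_\kappa=(1-2^{1-1/\kappa})/8,$$
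further unused indicators. For large $n$ and $d$, the layout fits within the first $d/2$ indicators.

*Step 2: Parcel scores.* From the first half of the sample, compute the means $\bar x_j$ and the vectors $\hat F_j\in\mathbb R^M$ of sample covariances between $x_j$ and the last $M$ indicators. With $\hat F=(\hat F_1,\dots,\hat F_k)$, set
$$\hat\lambda_j=\hat F^+\hat F_j,\qquad\hat\mu_j=\bar x_j-\hat\lambda_j'(\bar x_1,\dots,\bar x_k)'.$$
For a person in the second half, the score of a parcel $J$ is $\hat\Lambda_J^+(x_J-\hat\mu_J)$.

*Step 3: Correction within a segment.* Let $W_1,\dots,W_{2N}$ be the parcel scores of one person in one segment. For $1\le j\le N$, let $V_{j1},\dots,V_{jj}$ be averages over $j$ disjoint groups of $\lfloor N/j\rfloor$ scores among the first $N$. Form $j$ such averages from the last $N$ scores too. Let $I_j$ be the cube of half-width $6\sigma\sqrt j$ centered at their coordinate-wise median. The pilot score $W_0$ is obtained by projecting the origin successively onto $I_1,\dots,I_N$. For a smooth function $g$, define
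$$S=\sum_{j=0}^N\frac{\omega^j}{j!}\prod_{i=1}^j|V_{ji}-W_0|,$$
$$Tg=\mathbf 1\{S\le B,\ |W_0|\le3\}\sum_{j=0}^N\frac1{j!}D^jg(W_0)[V_{j1}-W_0,\dots,V_{jj}-W_0].$$

*Step 4: Combining the segments.* Write $T_q$ for the operator of segment $q$. For $g(w)=\int\hat g(t)e^{it'w}dt$, put
$$\mathcal Tg=\int\hat g(t)\prod_{q=1}^KT_q\big(w\mapsto e^{it'w/K}\big)\,dt.\tag{4}$$
This is real when $g$ is real, and it equals $T_1g$ when $K=1$. The product estimates $e^{it'\xi}$, but it can be exponentially large in $L$, which magnifies any dependence between its factors. Because the gaps are nested, each gap has to offset only the factors that it separates.

*Step 5: Local polynomials.* Fix a Schwartz function $\phi\ge0$ with $\phi(0)>0$ and Fourier transform supported in $\mathcal B_1$. The square of a suitable band-limited function will do. Let $U$ be the vector of monomials of degree below $\beta$, with first entry $1$. For $u_0\in\mathcal B_1$, set
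$$G(w)=(\phi\,UU')\big((w-u_0)/h\big).$$
Divide the second half of the sample into $\lceil k\log n\rceil$ groups of equal size, discarding any remainder. In each group, let $\hat\Gamma$ and $\hat\gamma$ be the means of $h^{-k}\mathcal TG$ and $h^{-k}Y(\mathcal TG)e_1$, with $\mathcal T$ applied entry-wise. Define $\hat H(u_0)$ as the median over groups of $e_1'\hat\Gamma^+\hat\gamma$. Do this on a minimal $h^\beta$-net of $\mathcal B_1$, and extend $\hat H$ using the nearest net point.

## 4. Concluding Remarks

Regression on Bartlett scores has the best possible order when only the covariance matrix of the errors is restricted. Under Assumptions 1–4 the indicators carry more information, and eq. (3) measures how much.

The analysis has limitations. Under geometric mixing, the bounds on the identification radius differ by a factor $(\log d)^{\beta/2}$, and we do not know which is sharp. Slow polynomial mixing is covered only by lower bounds. The ordering of the indicators must be known, and each factor must be measured throughout it. The estimator uses $\beta$, $M$ and $A$. Its constants were chosen for the proofs and are far too large for questionnaires of ordinary length, so we make no claim about its practical performance.

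## Appendix A. Mathematical Details and Proofs

### A.1. Proof of Lemma 1

*A family of models.* Let $\mu=0$, and let $\lambda_j$ run cyclically through $e_1,\dots,e_k$. Then $\Omega=(\Lambda'\Lambda)^{-1}$ satisfies $I/d\le\Omega\le I$. Let $f(u)\propto(1+|u|^2)^{-k-3}$. Fix a real Schwartz function $\psi$ with $\psi(0)=1$ and Fourier transform supported in $\{1\le|t|\le2\}$. For $z\in\mathcal B_1$ and $0<h\le1$, put
$$\psi_z(u)=\tau h^\beta\psi\big((u-z)/h\big),\qquad H_z=\psi_z/f.$$
Since $1+|u|\le2(1+|u-z|/h)$, we have $|H_z|\le C\tau$ everywhere. The Hölder norm of $H_z$ on $\mathcal B_2$ is also at most $C\tau$. For a small constant $\tau>0$ we may therefore take $Y\in\{-1,1\}$ with conditional mean $H_z(\xi)$, and Assumption 1 holds. The *null model* has $H=0$ instead. If a continuous response is wanted, adding an independent normal variable to $Y$ preserves $H$ and adds no information.

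Let $Z\sim N(0,I_d)$. Let $\zeta\in\mathbb R^k$ have mean zero, covariance $I$ and a bounded fourth moment, with $Z$, $\zeta$ and $(\xi,Y)$ independent. Set
$$\varepsilon=(I-\Lambda\Omega\Lambda')Z+\Lambda r,\qquad r=\Omega^{1/2}\zeta.$$
Then $\operatorname{Cov}\varepsilon=I$, and the model belongs to $\mathcal Q_d$. If $\zeta$ is normal, then $\varepsilon\sim N(0,I)$. Observing $(x,Y)$ amounts to observing $(\xi+r,Y)$ and the independent vector $(I-\Lambda\Omega\Lambda')Z$. If $\nu$ is the law of $r$, the density of $(\xi+r,Y)$ is
$$\tfrac12\{f*\nu(w)+y\,\psi_z*\nu(w)\},\qquad w\in\mathbb R^k,\ y=\pm1.\tag{5}$$

*Choice of $\zeta$.* Let $p$ be the square root of the standard normal density on $\mathbb R^k$. Let $\chi$ be smooth and radial, equal to one on $\mathcal B_{1/2}$ and zero outside $\mathcal B_1$. Define the real radial function $p_T$ by $\hat p_T=\hat p\,\chi(\cdot/T)$. As $\hat p$ is Gaussian, Plancherel's identity gives $\int(1+|w|^4)(p_T-p)^2\le Ce^{-cT^2}$. By Cauchy–Schwarz, with a smaller $c$,
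$$\int(1+|w|^4)\,|p_T^2-p^2|\le Ce^{-cT^2}.$$

Normalize $p_T^2$ to a probability density, and dilate it to have covariance $I$. Both factors are $1+O(e^{-cT^2})$. Let $\zeta$ have the resulting density. Its law is within $Ce^{-cT^2}$ of $N(0,I_k)$, and hence the law of $\varepsilon$ is within the same distance of $N(0,I_d)$.

For $T\ge T_0$, the characteristic function of $\zeta$ vanishes outside $\mathcal B_{3T}$. That of $r$ therefore vanishes for $|t|>3T\sqrt d$. With $h=1/(4T\sqrt d)$ we get $\psi_z*\nu=0$. By eq. (5), the model with $H_z$ and the null model have the same observable distribution, while $H_z(z)\ge ch^\beta$. □

### A.2. Proof of Proposition 1 and Remark 2

Let $\alpha=\min(\beta,2)$ and $u\in\mathcal B_1$. For every $w$,
$$\big|\{H(u+w)-H(u)\}f(u+w)-f(u)\nabla H(u)'w\big|\le C|w|^\alpha,$$
where the gradient term is omitted if $\beta=1$. For $|w|\le1$ this follows from Taylor's formula and the Lipschitz property of $f$. For $|w|>1$ it follows from the boundedness of $f$ and $Hf$.

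Moreover, $\mathbb Er=0$ and $\mathbb E|r|^2=\operatorname{tr}(\Lambda'\Psi^{-1}\Lambda)^{-1}\le C/d$. The denominator of eq. (2) is at least $\mathbb P(|r|\le1)/M\ge1/(2M)$ for large $d$. Taking $w=-r$ and expectations gives $|H_d(u)-H(u)|\le Cd^{-\alpha/2}$.

Lemma 1 with $T=T_0$ gives the lower bound $cd^{-\beta/2}$. It remains to prove the bound $c/d$. Put $\epsilon=1/(12d)$. Let $X_1$ and $X_2$ take the values $2,-1,0$ with probabilities $\epsilon,2\epsilon,1-3\epsilon$. Their first three moments are $0,6\epsilon,6\epsilon$. Let $\xi^*$ be uniform on $[-4,4]^k$, and let $Y$ be $(\xi_1^*)^3$ plus standard normal noise. With $\mu$ and $\Lambda$ as in Section A.1, let $Z\sim N(0,I-6\epsilon\Lambda e_1e_1'\Lambda')$. Take $X_1,X_2,\xi^*,Z$ and the noise independent, and define two models by
$$\xi=\xi^*\mp X_1e_1,\qquad\varepsilon=Z\pm X_2\Lambda e_1.$$
In both, $\Psi=I$ and $x=\Lambda\xi^*+Z\pm(X_2-X_1)\Lambda e_1$. As $X_2-X_1$ is symmetric, the observable distributions agree. On $\mathcal B_2$, the density of $\xi$ is constant and
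$$H^\pm(u)=\mathbb E(u_1\pm X_1)^3=u_1^3+18\epsilon u_1\pm6\epsilon.$$
Both models lie in $\mathcal Q_d$, and $\|H^+-H^-\|=1/d$.

For Remark 2, take $\epsilon=d^{-a}/12$ and $Z\sim N(0,I)$. A law within distance $t$ of a product law has all its mixing coefficients at most $3t$. Here $t\le3\epsilon$, so the coefficient at each lag $s\le d$ is at most $d^{-a}\le s^{-a}$. Assumptions 1 and 2 still hold, and $\|H^+-H^-\|=d^{-a}$. □

### A.3. Proof of Proposition 2

Apply Lemma 1 with $T$ a large multiple of $\sqrt{A(d)}$. Every mixing coefficient is then at most $3Ce^{-cT^2}\le e^{-A(d)}$, so both models belong to $\mathcal P_d(A)$. This proves the lower bound.

The upper bound follows from Proposition 3 (1), which is proved independently below. For large $d$, choose $n$ so large that $\rho=\{dA(d)\}^{-1/2}$ and the error probability is below $1/2$. If two models have the same observable distribution, then with positive probability $\hat H$ is within $C\rho^\beta$ of both regression functions. Their distance is therefore at most $2C\rho^\beta$. □

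### A.4. Proof of Proposition 3 (1)

We first fix $C_1$ large, and then let $\min(n,d)$ be large. All estimates are uniform over $\mathcal P_d(A)$ and $u_0\in\mathcal B_1$.

**Lemma 2.** *Let $\delta^2=(n^{-1}+e^{-A(d/4)})/h$.*

1. *We have $h\ge1/d$, $KNh\to0$ and $b\to\infty$, and the layout fits within the first $d/2$ indicators.*
2. *$A(b)\ge c_1\ell$, and $A(s_l)\ge c_12^l\ell$ for $1\le l\le m$.*
3. *$\log n/(nh^k)\le h^{2\beta}e^{-C_1^2L/2}$, and $\delta=o(h^\beta e^{-C_1^2L/16})$.*

*Proof.* By eq. (3), $C_1^2L\le\min\{\mathcal L,A(d)\}$. Also $A(d)\le A(1)d^\kappa$. Hence $h\ge1/d$ and $\ell\le\log d$. Since $K\le\max(1,2C_0L/\ell)$, we have $KN\le C(\ell+L)\le Cd^\kappa$. Now $\ell h\to0$ and $Lh=\sqrt{L/d}\to0$, so $KNh\to0$. Further, $b\ge d^{(1-\kappa)/2}$, and Assumption 4 (2) gives $A(b)\ge c_1\ell$.

The segments occupy $4KNb\le d/4$ indicators. The gaps of the tree occupy
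$$\sum_{l=1}^m\frac K{2^l}\,s_l\le K+c_\kappa d\sum_{i\ge0}2^{-i(1/\kappa-1)}\le d/4.$$
If $m\ge1$, then $K\ell\le2C_0A(d)/C_1^2$. Assumption 4 (1) now yields, for large $C_1$,
$$A(s_l)\ge(s_l/d)^\kappa A(d)\ge c_\kappa^\kappa\,2^lA(d)/K\ge c_12^l\ell.$$

For (3), let $X=n/(d^{\beta+k/2}\log n)$, so that $\mathcal L=\log(e+X)$. The first two terms of eq. (3) give
$$\frac{nh^{2\beta+k}}{\log n}\ge C_1^{2\beta+k}\max\{1,X\mathcal L^{-\beta-k/2}\}\ge(e+X)^{1/2}\ge e^{C_1^2L/2}.$$
Finally, $A(d/4)\ge A(d)/4\ge(a_0\ell+C_1^2L)/8$ and $a_0\ge16(\beta+1)$. These two estimates give the bound on $\delta$. □

**Lemma 3.** *There is an event $\mathcal E$, determined by the first half of the sample, with $\mathbb P(\mathcal E)\to1$ and the following property. Conditionally on a first half in $\mathcal E$, every parcel score $W$ satisfies*
$$|\mathbb E[W\mid\xi]-\xi|\le C\delta(1+|\xi|),\qquad\operatorname{tr}\operatorname{Cov}(W\mid\xi)\le N\sigma^2/2.$$

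*Proof.* Let $j\le d/2$ and $j'>d-M$. Let $P$ be the conditional law of $(\varepsilon_j,\varepsilon_{j'})$ given $\xi$, and let $P'$ be the product of its marginals. By Cauchy–Schwarz and Assumption 3,
$$\mathbb E[\varepsilon_j\varepsilon_{j'}\mid\xi]^2=\Big(\int yy'\,d(P-P')\Big)^2\le2Me^{-A(d/4)}\int y^2y'^2\,d(P+P').$$
Hence $\operatorname{Cov}(\varepsilon_j,\varepsilon_{j'})^2\le Ce^{-A(d/4)}$.

Let $F=\Lambda_*\operatorname{Cov}\xi$, where $\Lambda_*$ consists of the last $M$ rows of $\Lambda$. Its smallest singular value is bounded below, by Assumptions 1 (1) and 2 (2). Put $\Delta_j=|\hat F_j-F\lambda_j|+|\bar x_j-\mathbb Ex_j|$. The fourth-moment bounds give
$$\mathbb E\Delta_j^2\le C(n^{-1}+e^{-A(d/4)})=Ch\delta^2.$$
Let $\mathcal E$ be the event that $\Delta_j\le\delta$ for $j\le k$, and that the average of $\Delta_j^2$ over each parcel is at most $\delta^2$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le CKNh\to0$.

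On $\mathcal E$, the matrix $\hat F$ has full column rank and $\hat F^+$ is bounded. From $\hat\lambda_j-\lambda_j=\hat F^+(\hat F_j-\hat F\lambda_j)$ and the definition of $\hat\mu_j$, we get $|\hat\lambda_j-\lambda_j|+|\hat\mu_j-\mu_j|\le C(\Delta_j+\delta)$. For each parcel $J$, both $\hat\Lambda_J-\Lambda_J$ and $\hat\mu_J-\mu_J$ thus have norm at most $C\delta\sqrt b$.

Since $\Lambda_J'\Lambda_J\ge bI/(2M^2)$, the matrix $\hat\Lambda_J$ has full column rank, and the squared operator norm of $\hat\Lambda_J^+$ is at most $8M^2/b$. Now
$$W-\xi=\hat\Lambda_J^+\{(\Lambda_J-\hat\Lambda_J)\xi+\mu_J-\hat\mu_J\}+\hat\Lambda_J^+\varepsilon_J.$$
This gives the bound on the mean. The trace is at most $8kM^3/b\le256kM^3KN/d=N\sigma^2/2$. □

The next lemma treats one segment as if its parcels were independent. We write $|D^jg|$ for the multilinear operator norm.

**Lemma 4.** *Let $W_1,\dots,W_{2N}$ be independent, with $|\mathbb EW_i-u|\le\delta_u$ and $\operatorname{tr}\operatorname{Cov}W_i\le N\sigma^2/2$. Put $D_0=|W_0-u|$ and $t_j=\sqrt k(\delta_u+12\sigma\sqrt j)$.*

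1. *$\mathbb P(D_0>t_j)\le2\cdot3^{-j}$ for $1\le j\le N$.*
2. *Suppose that $\omega\delta_u\le1$ and that, for some number $\pi\ge0$, $|D^jg(w)|\le\omega^j\min\{1,\pi e^{\omega|w-u|}\}$ for all $j\ge0$ and all $w$. With $p=\mathbb P(|W_0|\le3)$,*
$$|\mathbb ETg-p\,g(u)|\le C\omega\delta_u\pi e^{c_0v}+Ch^R,\qquad\mathbb E|Tg|^2\le C\pi^2e^{c_0v}+Ch^R.$$

*Proof.* Statement (1): An average of $\lfloor N/j\rfloor\ge N/(2j)$ scores has total variance at most $j\sigma^2$. It is farther than $\delta_u+6\sigma\sqrt j$ from $u$ with probability at most $1/36$. The probability that this happens for at least half of $j$ independent averages is at most $2^j36^{-j/2}=3^{-j}$.

Hence, outside an event of probability $2\cdot3^{-j}$, each of $I_j,\dots,I_N$ meets the cube $u+[-\delta_u,\delta_u]^k$. After projection onto $I_j$, every coordinate is then within $\delta_u+12\sigma\sqrt j$ of that of $u$. Projecting a point of one interval onto a second interval that meets the first leaves the point in the first. The later projections therefore preserve this bound.

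Statement (2): Let $\mathcal G=\{D_0\le t_N\}$. Then $B^2\mathbb P(\mathcal G^c)\le2h^R$. For each $j$, the variables $W_0,V_{j1},\dots,V_{jj}$ are independent. Minkowski's inequality gives
$$\mathbb E[S^2\mid W_0]^{1/2}\le\sum_{j\ge0}\frac{\omega^j(D_0+\delta_u+\sigma\sqrt j)^j}{j!}\le e^{2\omega(D_0+\delta_u)}+\sum_{j\ge0}\frac{(4ev)^{j/2}}{\sqrt{j!}}\le Ce^{2\omega D_0+11v}.$$
Here we used $j^j\le e^jj!$, and bounded the last sum by $\sqrt2e^{4ev}$ through Cauchy–Schwarz. Since $6\omega t_j\le6\sqrt k+j+1296kv$, statement (1) yields
$$\mathbb E[e^{6\omega D_0}\mathbf 1_{\mathcal G}]\le\sum_{j=1}^N6\cdot3^{-j}e^{6\omega t_j}\le Ce^{1296kv}.$$
Therefore
$$\mathbb E[S^2e^{2\omega D_0}\mathbf 1_{\mathcal G}]\le Ce^{c_0v}\le Ch^{-c_0}.\tag{6}$$
The second-moment bound follows from $|Tg|\le\min\{B,\pi e^{\omega D_0}S\}$.

For the mean, restricting to $\mathcal G$ costs $O(h^R)$. Removing the indicator of $\{S\le B\}$ then costs at most $\mathbb E[S^2\mathbf 1_{\mathcal G}]/B\le Ch^R$. Conditionally on $W_0$, independence and multilinearity replace each $V_{ji}$ by its mean. Replacing these means by $u$ changes the sum by at most
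$$\pi e^{\omega D_0}\sum_{j\ge0}\frac{\omega^j\{(D_0+\delta_u)^j-D_0^j\}}{j!}\le C\omega\delta_u\pi e^{2\omega D_0}.$$
As $S\ge1$, eq. (6) bounds the expectation of this on $\mathcal G$.

What remains is the Taylor polynomial of $g$ at $W_0$, evaluated at $u$. On $\mathcal G$ we have $\omega D_0\le13\sqrt{k\ell N}\le N/e^2$. The polynomial thus differs from $g(u)$ by at most $(\omega D_0)^{N+1}/(N+1)!\le e^{-N}\le h^R$. Finally, $\mathbb P(\mathcal G\cap\{|W_0|\le3\})=p+O(h^R)$. □

From now on we condition on a first half in $\mathcal E$.

**Lemma 5.** *Let $g$ be an entry of $G$, and let $\pi(u)=(1+|u-u_0|/h)^{-R}$. With $C_2=C_0(4c_0+4R+k)$,*
$$|\mathbb E[\mathcal Tg\mid\xi=u]-g(u)|\le o(h^{\beta-1})\,\pi(u)+Ch^{R-1},\tag{7}$$
$$\mathbb E[(1+Y^2)(\mathcal Tg)^2]\le Ch^ke^{C_2L}.\tag{8}$$

*Proof.* Condition on $\xi=u$. By repeated use of Assumption 3, the joint law of the parcel scores in a segment is within $2NMe^{-A(b)}$ of the product of their marginals. For functions as in Lemma 4 we have $|Tg|\le B$. Passing to the product law therefore changes the first two moments by at most $CNe^{-A(b)}B^2\le Ch^R$.

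Lemma 3 supplies $\delta_u=C\delta(1+|u|)$. As $\delta\to0$ and $N\sigma^2\le CKNh\to0$, we have $t_N\le(1+|u|)/3$. This has three consequences under the product law.

- If $|u|\le5$, then $\omega\delta_u\le1$ by Lemma 2 (3), so Lemma 4 (2) applies.
- If $|u|\le2$, then $|W_0|\le3$ on $\mathcal G$, so $p\ge1-2h^R$.
- If $|u|>5$, then $Tg=0$ on $\mathcal G$. Both moments are $O(h^R)$, and we set $p=0$.

*The case $K=1$.* Here $\omega=2/h$ and $v=C_0L$. For unit vectors $y_1,\dots,y_j$, the derivatives of $t\mapsto\prod_it'y_i$ of order at most $R$ are bounded on $\mathcal B_1$ by $(1+j)^R\le C2^j$. Integration by parts in the Fourier representation of $g$ therefore gives
$$|D^jg(w)|\le C\omega^j\pi(w)\le C\omega^j\min\{1,\pi(u)e^{\omega|w-u|}\}.$$
Apply Lemma 4 to a constant multiple of $g$. For $|u|\le5$ and $C_1^2\ge16c_0C_0$, Lemma 2 (3) gives $\omega\delta_ue^{c_0v}=o(h^{\beta-1})$. Also $|(1-p)g(u)|\le Ch^R$ for all $u$, because $|g(u)|\le Ch^R$ when $|u|>2$. This proves eq. (7). Eq. (8) follows from Assumptions 1 (2) and 2 (4) and from $\int\pi^2\le Ch^k$.

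*The case $K>1$.* Here $\ell<C_0L$ and $K\ell\le2C_0L$. Take $C_1^2\ge16C_0(c_0+R)$. Then $\omega\delta_ue^{c_0v}\le h^R$ for $|u|\le5$. Fix $|t|\le1/h$, and let $Z_q$ be the $q$th factor in eq. (4). Lemma 4 with $\pi=1$, together with the observations above, gives for every $u$
$$|Z_q|\le B,\qquad|\mathbb EZ_q-p_qe^{it'u/K}|\le\epsilon:=Ch^R.$$
The numbers $p_q\in[0,1]$ do not depend on $t$.

Consider a node with $2^l$ leaves, and let $\Pi_1$ and $\Pi_2$ be the products of the $Z_q$ over its two halves. By Assumption 3 and Lemma 2 (2), after enlarging the constant in $\epsilon$,
$$|\mathbb E\Pi_1\Pi_2-\mathbb E\Pi_1\,\mathbb E\Pi_2|\le2Me^{-A(s_l)}B^{2^l}\le\epsilon.$$
Let $\epsilon_l$ be the largest value of $|\mathbb E\prod Z_q-\prod(p_qe^{it'u/K})|$ over nodes with $2^l$ leaves, the products being taken over the leaves of the node. The target products have modulus at most one. Hence
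$$\epsilon_0\le\epsilon,\qquad\epsilon_l\le2\epsilon_{l-1}+\epsilon_{l-1}^2+\epsilon.$$
It follows that $1+\epsilon_l\le(1+\epsilon_{l-1})^2(1+\epsilon)$, and so $1+\epsilon_m\le(1+\epsilon)^{2K-1}$. As $Kh\to0$, we obtain $\epsilon_m\le Ch^{R-1}$.

The function $\hat g$ is supported in $\mathcal B_{1/h}$, and $\int|\hat g|\le C$. Integration gives $\mathbb E\mathcal Tg=g(u)\prod_qp_q+O(h^{R-1})$. For $|u|\le2$ we have $1-\prod_qp_q\le2Kh^R$, and for $|u|>2$ we have $|g(u)|\le Ch^R$. This proves eq. (7). Eq. (8) follows from $(\mathcal Tg)^2\le CB^{2K}\le Ce^{4(c_0+R)C_0L}$ and $1\le h^ke^{kC_0L}$. □

*Completion of the proof.* Let $\Gamma=\mathbb E\hat\Gamma$ and $\gamma=\mathbb E\hat\gamma$. By eq. (7) and $\beta\ge1$,
$$\Gamma=\int(\phi\,UU')(w)\,f(u_0+hw)\,dw+o(1).$$
The integral is at least $M^{-1}\int_{\mathcal B_1}\phi\,UU'$, which is positive definite. Thus $\Gamma^{-1}$ is bounded.

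Write the Taylor polynomial of $H$ at $u_0$ as $P(u)=\theta'U((u-u_0)/h)$. Then $\theta_1=H(u_0)$, and the other entries of $\theta$ are $O(h)$. For all $u$,
$$|H(u)-P(u)|f(u)\le C|u-u_0|^\beta,\qquad|H(u)e_1-\theta|f(u)\le C(h+|u-u_0|).$$
These follow from Assumption 1 (3) if $|u-u_0|\le1$, and from Assumption 1 (2) otherwise. By Assumption 2 (4),
$$\gamma-\Gamma\theta=h^{-k}\,\mathbb E\big[\mathbb E[\mathcal TG\mid\xi]\,(H(\xi)e_1-\theta)\big].$$
With $G(\xi)$ in place of the inner expectation, the right side becomes
$$h^{-k}\int(\phi U)\big((u-u_0)/h\big)\{H(u)-P(u)\}f(u)\,du=O(h^\beta).$$
By eq. (7), this replacement costs at most
$$o(h^{\beta-1-k})\int\pi(u)(h+|u-u_0|)\,du+Ch^{R-1-k}=o(h^\beta).$$
Hence $|\gamma-\Gamma\theta|\le Ch^\beta$.

Each group has at least $cn/\log n$ members. For $C_1^2\ge2C_2$, eq. (8) and Lemma 2 (3) bound the variances of the entries of $\hat\Gamma$ and $\hat\gamma$ by
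$$Ce^{C_2L}\log n/(nh^k)\le Ch^{2\beta}.$$
By Chebyshev's inequality, with probability at least $35/36$ all these entries are within $Ch^\beta$ of their means. In that case $\hat\Gamma^{-1}$ exists and is bounded, and $|e_1'\hat\Gamma^{-1}\hat\gamma-H(u_0)|\le Ch^\beta$.

The median over the groups violates this bound with probability at most $3^{-k\log n}\le n^{-k}$. The net has at most $Ch^{-k\beta}\le Cn^{k/2}$ points, and $H$ is Lipschitz on $\mathcal B_1$. A union bound and $\mathbb P(\mathcal E)\to1$ complete the proof. □

### A.5. Proof of Proposition 3 (2)

It suffices to treat the three terms of eq. (3) separately. For the third, use the two indistinguishable models of Section A.3. Under at least one of them, any estimator errs by at least half their distance with probability at least $1/2$.

For the other two, use the family of Section A.1 with normal $\zeta$. The errors are then independent, so Assumption 3 holds. Here $h$ is again a free parameter.

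We have $f*\nu\ge cf$. The derivatives of $\hat\psi_z$ of order at most $k+3$ are $O(\tau h^{\beta+k})$ and are supported in $\{1/h\le|t|\le2/h\}$. Those of $e^{-t'\Omega t/2}$ are $O(e^{-|t|^2/(4d)})$. By eq. (5) and Plancherel's identity, the $\chi^2$ divergence of one observation from the null model is
$$\int\frac{(\psi_z*\nu)^2}{f*\nu}\le C\int(1+|w|^2)^{k+3}(\psi_z*\nu)^2\,dw\le C\tau^2h^{2\beta+k}e^{-1/(2dh^2)}.\tag{9}$$
The Kullback–Leibler divergence of the sample is at most $n$ times this.

Choose $Q\ge c/h$ centers $z\in\mathcal B_1$ whose distances exceed a large multiple of $h$. Evaluation at the centers shows that the functions $H_z$ and $0$ are pairwise at least $c\tau h^\beta$ apart.

We use the following consequence of Theorem 2.5 in Tsybakov (2009). Suppose $Q+1$ parameters are pairwise at least $2t$ apart, and the divergences of the last $Q$ models from the first are at most $(\log Q)/10$. If $Q$ exceeds an absolute constant, then every estimator errs by at least $t$ with probability at least $1/2$ under one of the models.

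For $h=(\log n/n)^{1/(2\beta+k)}$, eq. (9) bounds the divergence of the sample by $C\tau^2\log n$, while $\log Q\ge c\log n$.

For $h=\frac12(d\mathcal L)^{-1/2}$, we have $nh^{2\beta+k}\le e^{\mathcal L}\log n$. The divergence is then at most $C\tau^2e^{-\mathcal L}\log n$. Since $\frac12\log n\le\mathcal L+(\beta+k/2)\log d$, this is at most $C\tau^2\log d$, while $\log Q\ge c\log d$.

In both cases, a small constant $\tau$ gives the result. □

### A.6. Proof of Proposition 4

The lower bounds use only that $A$ is non-decreasing and tends to infinity. The upper bounds use Assumption 4 only through Lemma 2, so it is enough to verify that lemma.

Replace $A(d)$ by $d/\log d$ in eq. (3), and take $s_l=\lceil c_12^l\ell/a\rceil$ in Step 1. Then $A(s_l)\ge c_12^l\ell$ by definition. We have $L\le d/(C_1^2\log d)$, so $h\ge1/d$, $\ell\le\log d$ and $KNh\to0$ as before.

The constant in $KN\le C(\ell+L)$ does not depend on $C_1$. Hence $b\ge cC_1^2\log d$ for large $d$, and $A(b)\ge c_1\ell$ for large $C_1$. If $m\ge1$, the gaps of the tree occupy at most
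$$K+c_1K\ell m/a\le K+CL\log d\le d/4$$
indicators, again for large $C_1$. The proof of Lemma 2 (3) is unchanged, since $A(d/4)=ad/4\ge(a_0\ell+C_1^2L)/8$ for large $d$. □
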